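\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{No Floor from Locality:\\ Forward-Forward Converges at a Depth-Independent Rate}
\author{Claude}
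\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Forward-Forward Algorithm (FFA) trains all layers of a network at once, each on its own contrastive loss. Wu, Liu and Chen showed that on scaled residual networks, while a local Polyak--{\L}ojasiewicz inequality holds, FFA converges up to an error floor. They asked whether this floor is an artifact of the analysis. We prove that it is. Under the same local hypotheses the optimality gap tends to zero linearly, and under one further regularity condition it does so with the exponent of a single layer. We then remove all hypotheses on the trajectory. For Gaussian initialization, ReLU or GELU blocks, squared-norm goodness and pairwise non-parallel inputs, the average loss after $k$ steps is $\Theta(1/k)$ and the loss of the last layer is $O(\log^2k/k)$. This holds for all $k$ up to a fixed power of the width, and neither the constants nor the width depend on the depth. The proof shows that the drift between layers dissipates an energy: FFA follows a discrete semilinear wave equation in depth and time, whose decay we determine up to constants.
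\end{abstract}

\section{Introduction}

Backpropagation (BP) moves every layer along the gradient of one objective. The Forward-Forward Algorithm (FFA)~\cite{hinton} gives each layer its own objective and passes no gradient between layers. This removes the backward pass, but it also removes the usual reason for training to converge, since each layer descends a loss that the layers below it keep changing. Wu, Liu and Chen~\cite{wlc} proposed that this drift creates an optimization floor, and that the floor is one cause of the gap between FFA and BP.

We work with their scaled residual network, of width $d$ and depth $L$:
\begin{equation}\label{eq:net}
h^{(\ell)}=h^{(\ell-1)}+\frac1L F\bigl(W^{(\ell)}h^{(\ell-1)}\bigr),\qquad F:=\phi\circ\LN .
\end{equation}
Here $\phi$ is ReLU (with $\phi'(0):=0$) or GELU. Layer normalization is $\LN(s):=\Pi s/\varsigma(s)$, where $\Pi:=I-\one\one^\top/d$, $\varsigma(s):=(\|\Pi s\|^2/d+\varepsilon)^{1/2}$ and $\varepsilon>0$ is fixed. There are $N$ samples, of which $n^+\ge1$ are positive ($y_i=1$, $\pi_i=1/n^+$) and $n^-\ge1$ are negative ($y_i=-1$, $\pi_i=1/n^-$). Given a goodness function $G$ and a threshold $\theta^{(\ell)}$, layer $\ell$ has the logit vector and loss
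\begin{equation}\label{eq:loss}
z_\ell:=\bigl(G(h_i^{(\ell)})-\theta^{(\ell)}\bigr)_{i\in[N]},\qquad
\cL^{(\ell)}:=\Psi(z_\ell),\qquad
\Psi(z):=\sum_{i=1}^N\pi_i\log\bigl(1+e^{-y_i[z]_i}\bigr).
\end{equation}
After each forward pass, all layers take a step:
\begin{equation}\label{eq:ffa}
W^{(\ell)}_{k+1}=W^{(\ell)}_k-\eta\,\nabla_{W^{(\ell)}}\cL_k^{(\ell)},\qquad \ell\in[L].
\end{equation}
A subscript $k$ denotes the value at step $k$, as in $h_{i,k}^{(\ell)}$ and $z_{k,\ell}$.

\subsection{Main Results}

Let $V_k:=\frac1L\sum_\ell(\cL^{(\ell)}_k-\cL^{(\ell)*})$ be the average optimality gap. Suppose that near the iterates each local loss is $\beta$-smooth and satisfies the Polyak--{\L}ojasiewicz (PL) inequality with constant $\mu$, and that each branch is $\rho$-Lipschitz. The multi-layer convergence theorem of~\cite[Theorem~2.3]{wlc} states that
\begin{equation}\label{eq:old}
V_k\le\Bigl(1-\frac{\eta\mu}2\Bigr)^kV_0+O\Bigl(\frac{e^{2\rho}\beta}{\mu^2}\Bigr).
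\end{equation}
To our knowledge this is the best available guarantee for~\eqref{eq:ffa}. Its authors leave open whether the last term is necessary, and argue from an experiment that it is. We address the following question.
\begin{center}
\textbf{Q)} \emph{Do simultaneous local updates stop FFA from converging, or slow it as depth grows?}
\end{center}

\paragraph{R1) Local analysis: the floor can be deleted.}
Under the hypotheses used to prove~\eqref{eq:old}, $V_k$ tends to zero at a linear rate (Theorem~\ref{thm:local}(a)). If the local gradient is also Lipschitz in the layer's input, and the iterates keep away from the boundary of the PL region, then $V_k\le V_0\exp(-\eta\mu k+O(\sqrt k))$ (Theorem~\ref{thm:local}(b)). The leading exponent is the classical one for a layer with a frozen input.

\paragraph{R2) Global analysis: the exact rate, uniformly in depth.}
Both~\eqref{eq:old} and R1 assume that the trajectory stays in a good region. Our main result, Theorem~\ref{thm:main}, makes no such assumption. For a wide network with Gaussian initialization, squared-norm goodness and step size $\eta=\tau L/d$, with high probability
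\[
\frac1{C(1+\tau k)}\le\frac1L\sum_{\ell=1}^L\cL_k^{(\ell)}\le\frac C{1+\tau k},
\qquad
\cL_k^{(\ell)}\le C\,\frac L\ell\,\frac{\log^2(3+\tau k)}{1+\tau k}.
\]
The constant $C$, the admissible $\tau$ and the required width are all independent of $L$. The upper bound is on the loss itself, so it also bounds $V_k$.

\subsection{Related Work}

\textbf{Convergence of local learning.}
The closest work is~\cite{wlc}. We take from it the model, the local hypotheses, and the bound~\eqref{eq:drift} on the drift of the activations. Earlier, Belilovsky, Eickenberg and Oyallon~\cite{dgl} proved that a module trained in parallel with its predecessors approaches stationarity, assuming that its input distribution converges summably fast. The layer-by-layer induction in Theorem~\ref{thm:local}(a) is in the same spirit. Chains of coupled iterations have also been analyzed under strong monotonicity~\cite{shen,zeng}, which the FFA losses lack.

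\textbf{Wide and deep networks.}
Theorem~\ref{thm:main} concerns the kernel regime~\cite{jacot,du}, which is also the regime intended in~\cite{wlc}. For BP, convergence guarantees that are nearly independent of depth are known when the residual branches are small~\cite{zhang}, and joint width and depth limits are known over a bounded number of steps~\cite{ccm}. Infinite-width limits of several other learning rules are derived in~\cite{bordelon,ishikawa}. The kernel of BP is a Gram matrix, so it is automatically positive semidefinite. The operator that replaces it for FFA is triangular in depth, and its positivity has to be proved.

\textbf{Theoretical connections.}
Exponential weights for Volterra operators go back to Bielecki~\cite{bielecki}. Stability of a cascade uniformly in its length is known in control theory as string stability~\cite{swaroop}. The PL error bound is from~\cite{karimi}, and its use for moving minimizers follows~\cite{nouiehed}. Measuring progress by the $\ell_1$ norm of the logistic residual is a perceptron-style device, used for networks in~\cite{ji}. Our two energy estimates are discrete versions of the classical null-direction identities for one-dimensional wave equations; see~\cite{lt,wy} for decay results for such equations. The Hermite argument for positivity of a kernel is standard~\cite{daniely}.

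\section{FFA Convergence Without a Floor}\label{sec:local}

We first state the local hypotheses. Write $\cL^{(\ell)}(W;\bh)$ for the loss of layer $\ell$ with weight $W$ and input batch $\bh=(h_1,\dots,h_N)$. Batches carry the norm $\max_i\|h_i\|$, and weights carry the Frobenius norm. Fix a horizon $T\le\infty$ and closed convex sets $\cW^{(\ell)}$ that contain $W^{(\ell)}_k$ for all $k<T$. In~\cite{wlc} these are balls around the initialization. The assumptions below are needed only for $W\in\cW^{(\ell)}$ and for the batches that layer $\ell$ receives before time $T$. Thresholds are fixed; with the capped schedule of~\cite{wlc}, time is counted from the cap.

\begin{assumption}[Local regularity]\label{a:reg}
The branch $F(Wh)$ is $\rho$-Lipschitz in $h$ and $C_W$-Lipschitz in $W$. The loss $\cL^{(\ell)}(W;\bh)$ is $\beta$-smooth in $W$ and $G_{\max}$-Lipschitz in $\bh$.
\end{assumption}

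\begin{assumption}[Local PL]\label{a:pl}
Let $\cL^{(\ell)*}(\bh):=\inf_{W\in\cW^{(\ell)}}\cL^{(\ell)}(W;\bh)$. For some $0<\mu\le\beta$,
\[
\|\nabla_W\cL^{(\ell)}(W;\bh)\|_F^2\ge2\mu\bigl(\cL^{(\ell)}(W;\bh)-\cL^{(\ell)*}(\bh)\bigr).
\]
\end{assumption}

These are the properties from which~\eqref{eq:old} is derived. In $V_k$ we evaluate $\cL^{(\ell)*}$ at the current input. The proof in~\cite{wlc} treats $\cL^{(\ell)*}$ as a constant lower bound on the loss, and part (a) below holds under that reading too, with the same proof. Part (b) uses one more condition.

\begin{assumption}[Mixed smoothness]\label{a:mixed}
The gradient $\nabla_W\cL^{(\ell)}(W;\bh)$ is $\chi$-Lipschitz in $\bh$. The closed ball of radius $\|\nabla_{W^{(\ell)}}\cL_k^{(\ell)}\|_F/\mu$ around $W_k^{(\ell)}$ lies in the interior of $\cW^{(\ell)}$.
\end{assumption}

The Lipschitz condition holds automatically on bounded sets when $\phi$ is GELU and $\nabla G$ is Lipschitz.

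\begin{theorem}[Exact multi-layer convergence]\label{thm:local}
Let Assumptions~\ref{a:reg} and~\ref{a:pl} hold, and let $0<\eta\le1/\beta$. Then for all $k<T$:
\begin{enumerate}[label=(\alph*)]
\item $V_k\le C\exp(-2^{1-L}\eta\mu k)$, where $C$ does not depend on $k$ or $T$.
\item If Assumption~\ref{a:mixed} also holds and $A:=5\chi C_We^\rho/\mu$, then
\[
V_k\le e^{4A}\Bigl(1-\frac{\eta\mu}2\Bigr)^kV_0
\qquad\text{and}\qquad
V_k\le\exp\Bigl(-\eta\mu k+\sqrt{8A\eta\mu k}+2A\Bigr)V_0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The floor in~\eqref{eq:old} appears when the drift at layer $\ell$ is bounded by the gradients of all layers, which lets the estimate feed back on itself. In fact only layers $j<\ell$ contribute. Keeping this order turns the floor into a delay.

A local theorem cannot fully answer our question, for two reasons. First, the local gradient carries the factor $1/L$ from~\eqref{eq:net}, so $\mu$ hides a dependence on depth. Second, the PL inequality is obtained in~\cite{wlc} from positive lower bounds on the residuals and on the spectrum of a Gram matrix. Together these bound the gradient of the first layer away from zero. Its nonnegative loss then falls by a fixed amount at every step, so the two lower bounds can hold only for finitely many steps. We therefore turn to a direct analysis of the network.

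\section{Why Depth Does Not Slow FFA: Dissipation Across Layers}\label{sec:global}

We now drop Assumptions~\ref{a:reg}--\ref{a:mixed} and constrain only the data and the initialization.

\begin{assumption}[Data and initialization]\label{a:init}
The inputs $x_1,\dots,x_N\in\R^{d_0}$ are unit vectors with $x_i\ne\pm x_j$ for $i\ne j$. They are embedded as $h_i^{(0)}=Ux_i$, where $U\in\R^{d\times d_0}$ is frozen and has $\cN(0,1)$ entries. The matrices $W_0^{(\ell)}$ have $\cN(0,2/d)$ entries, and all these entries are independent. The goodness and thresholds are
\[
G(h)=\frac{\|h\|^2}{2\sqrt d},\qquad\theta^{(\ell)}=\frac1N\sum_{i=1}^NG\bigl(h^{(\ell)}_{i,0}\bigr).
\]
\end{assumption}

This scaling and centering make the initial logits of order one. The labels are arbitrary.

\begin{theorem}[Depth-independent convergence of FFA]\label{thm:main}
Let Assumption~\ref{a:init} hold and let $\delta\in(0,1)$. There are $\tau_0>0$, depending only on the data, $\phi$ and $\varepsilon$, and $C<\infty$, depending only on these and $\delta$, with the following property. Take any depth $L\ge1$, horizon $T\ge1$, width $d\ge CT^{39}$ and $\tau\in(0,\tau_0]$, and run~\eqref{eq:ffa} with $\eta=\tau L/d$. With probability at least $1-\delta$, for all $0\le k<T$:
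\begin{enumerate}[label=(\alph*)]
\item \textbf{Average loss:}
$\displaystyle\quad\frac1{C(1+\tau k)}\le\frac1L\sum_{\ell=1}^L\cL^{(\ell)}_k\le\frac C{1+\tau k}$.
\item \textbf{Every layer:}
$\displaystyle\quad\cL_k^{(\ell)}\le C\,\frac L\ell\,\frac{\log^2(3+\tau k)}{1+\tau k}\quad$ for all $\ell\in[L]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. With $\tau=\tau_0$, FFA reaches average loss $\alpha$ in $\Theta(1/\alpha)$ steps at a width polynomial in $1/\alpha$, however deep the network is. A misclassified sample costs at least $(\log2)/N$. Hence, by (b), the last layer classifies every training sample correctly after a number of steps independent of $L$. Some limit on the horizon is unavoidable, because normalization bounds the logits at any finite width.

\paragraph{Reduction to a cascade.}
For a sequence indexed by depth, put
\[
\av{u}:=\frac1L\sum_{\ell=1}^Lu_\ell,\qquad Du_\ell:=L(u_\ell-u_{\ell-1}).
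\]
We write $|\cdot|$ for the Euclidean norm on $\R^N$. We define the logits of layer $0$ by the same formulas as for the other layers; they do not change during training. The following operators describe how the residuals of all layers move the logits.

\begin{definition}[Regular cascade]\label{def:cascade}
A cascade is a linear map $\cT$ that sends $(p_\ell)_{\ell=1}^L$ to $(u_\ell)_{\ell=0}^L$, with $p_\ell,u_\ell\in\R^N$, through $u_0=w_0=0$ and
\begin{equation}\label{eq:cascade}
Du_\ell=a_\ell u_{\ell-1}+b_\ell w_{\ell-1}+K_\ell p_\ell,\qquad
Dw_\ell=c_\ell u_{\ell-1}+\widehat K_\ell p_\ell .
\end{equation}
It is \emph{$\Lambda$-regular}, for $\Lambda\ge1$, if $K_\ell$ is symmetric with $\Lambda^{-1}I\preceq K_\ell\preceq\Lambda I$, and
\[
|a_\ell|,\ |b_\ell|,\ |c_\ell|,\ \|\widehat K_\ell\|_{\rm op}\le\Lambda,\qquad
\|K_{\ell+1}-K_\ell\|_{\rm op},\ \|\widehat K_{\ell+1}-\widehat K_\ell\|_{\rm op}\le\Lambda/L .
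\]
\end{definition}

In the network, $u$ is the change in goodness and $w$ is the rescaled change in the mean activation.

\begin{proposition}[Wide FFA is a regular cascade]\label{prop:reduce}
Under Assumption~\ref{a:init} there are $\Lambda$ and $C$, depending only on the data, $\phi$ and $\varepsilon$, and for each $L$ a deterministic $\Lambda$-regular cascade $\cT$, such that the following hold for all $d\ge2$, $T\ge1$ and $\eta=\tau L/d$ with $0<\tau\le1$.
\begin{enumerate}[label=(\alph*)]
\item $\E\bigl[|z_{0,0}|^2+\av{|Dz_0|^2}\bigr]\le C$.
\item Let $r_{m,\ell}:=\nabla\Psi(z_{m,\ell})$. With probability at least $1-CT^{39}/d$,
\[
\max_{k<T}\max_\ell\Bigl|z_{k,\ell}-z_{0,\ell}+\tau\sum_{m<k}(\cT r_m)_\ell\Bigr|\le T^{-2}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:reduce}. Locality helps here: the entire training history of the first $\ell-1$ layers is independent of $W_0^{(\ell)}$, which is false for BP.

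\paragraph{The drift dissipates energy.}
The mechanism is easiest to see, informally, when $K_\ell=I$ and $a_\ell=b_\ell=0$, with $s=\ell/L$ and $t=\tau k$ continuous. Then $\partial_tz(s)=-\int_0^s\nabla\Psi(z)$. Differentiating in $s$ gives the wave equation $\partial_s\partial_tz=-\nabla\Psi(z)$, and
\[
\frac{d}{dt}\int_0^1\Psi(z)\,ds=-\frac12\Bigl|\int_0^1\nabla\Psi(z)\,ds\Bigr|^2 .
\]
The residual of sample $i$ has the sign $-y_i$ in every layer, so nothing cancels in the last integral. The rate $1/t$ would follow if the residual were comparable to the loss. This can fail, because a few layers with very negative margins could carry most of the loss while their residuals stay bounded. A second energy, which controls $\partial_sz$, rules out such concentration. The next proposition carries out this argument for every regular cascade, in discrete depth and time.

\begin{proposition}[Decay in a regular cascade]\label{prop:decay}
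For each $\Lambda$ there is $\tau_0\in(0,1]$ with the following property. Let $\cT$ be $\Lambda$-regular, let $0<\tau\le\tau_0$, and let $(z_k)_{0\le k<T}$ satisfy $|z_{0,0}|^2+\av{|Dz_0|^2}\le Z$ and
\[
z_{k+1}=z_k-\tau\cT(r_k+\nu_k),\qquad r_{k,\ell}=\nabla\Psi(z_{k,\ell}),\qquad\max_\ell|\nu_{k,\ell}|\le(1+\tau k)^{-2}.
\]
Then the losses $\Psi(z_{k,\ell})$ obey the bounds (a) and (b) of Theorem~\ref{thm:main}, with $C$ depending only on $\Lambda$, $Z$ and $N$.
\end{proposition}

The proof is in Appendix~\ref{app:decay}.

\section{Conclusions and Limitations}

Simultaneous local updates do not create an optimization floor in the scaled residual model. The additive term in~\eqref{eq:old} can be removed under the hypotheses that produced it. For wide, randomly initialized networks, the average loss is of order exactly $1/k$ at every depth. The plateau observed in the toy experiment of~\cite{wlc} does not conflict with these results: that run uses the step sizes $5/(50+k)$, whose sum grows only logarithmically.

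\textbf{Limitations.}
Theorem~\ref{thm:main} concerns the full-batch training loss in the kernel regime, for one goodness function. We have not optimized the exponent $39$, nor tracked how the constants depend on the data and on $\varepsilon$. The rate in Theorem~\ref{thm:local}(a) deteriorates quickly with $L$, and we do not claim that it is sharp. Our results do not address test accuracy or the representational results of~\cite{wlc}.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Auxiliary Lemmas and Their Proofs}

Except in the proof of Theorem~\ref{thm:local}(a), the positive constants $c$ and $C$ never depend on $L,d,T,\tau,k$ or $\ell$. They may change from line to line. By \emph{Gr\"onwall's inequality} we mean the following: if $x_0=0$ and $x_\ell\le(1+C/L)x_{\ell-1}+f_\ell/L$ with $f_\ell\ge0$, then $x_\ell\le e^CL^{-1}\sum_{j\le\ell}f_j$.

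\subsection{The logistic loss}

\begin{lemma}[Loss and residual]\label{lem:psi}
Let $r=\nabla\Psi(z)$. Then $0\preceq\nabla^2\Psi\preceq\frac14I$ and
\[
\|r\|_1=-y^\top r,\qquad\frac{\Psi(z)}{1+N\Psi(z)}\le\|r\|_1\le\min\{2,\Psi(z)\}.
\]
In particular, $\Psi$ is $2$-Lipschitz and $\log\Psi$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
The Hessian is diagonal with entries in $[0,\pi_i/4]$. Put $l_i=\log(1+e^{-y_i[z]_i})$, so that $[r]_i=-y_i\pi_i(1-e^{-l_i})$. Now use $l/(1+l)\le1-e^{-l}\le\min\{1,l\}$, $\sum_i\pi_i=2$ and $l_i\le N\Psi(z)$.
\end{proof}

\subsection{Weighted norms in depth}

For $\lambda>0$ define
\[
\vartheta:=(1+\lambda/L)^{-1},\qquad\omega_\ell:=\vartheta^{2\ell}\in[e^{-2\lambda},1],\qquad
\|g\|_\omega^2:=\av{\omega|g|^2},\qquad(\cS g)_\ell:=\frac1L\sum_{1\le j<\ell}g_j .
\]
Note that $1-\vartheta=\lambda\vartheta/L$.

\begin{lemma}[Causal averages]\label{lem:volterra}
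$\|\cS g\|_\omega\le\min\{1/\lambda,\vartheta\}\,\|g\|_\omega$.
\end{lemma}

\begin{proof}
We have $\vartheta^\ell(\cS g)_\ell=\frac1L\sum_{j<\ell}\vartheta^{\ell-j}\,\vartheta^jg_j$. By Young's convolution inequality, the norm of $\cS$ is at most $\frac1L\sum_{m=1}^L\vartheta^m$. This is at most $\vartheta$, and at most $\vartheta/(L(1-\vartheta))=1/\lambda$.
\end{proof}

\subsection{Coercivity of a regular cascade}

\begin{lemma}[Cascade estimates]\label{lem:cascade}
There are $\lambda\ge1$ and $c_0,C>0$, depending only on $\Lambda$, such that every $\Lambda$-regular cascade $\cT$ and every $u=\cT p$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $|u_\ell|+|Du_\ell-K_\ell p_\ell|\le\frac CL\sum_{j\le\ell}|p_j|$;
\item $\av{\omega\,p^\top u}\ge c_0\bigl(|u_L|^2+\av{|u|^2}\bigr)$;
\item $|\av p|^2\le C\bigl(|u_L|^2+\av{|u|^2}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_\ell:=K_\ell p_\ell-Du_\ell=-a_\ell u_{\ell-1}-b_\ell w_{\ell-1}$. Gr\"onwall's inequality for $|u_\ell|+|w_\ell|$ gives (i).

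\textbf{Step 1: Eliminating $w$.}
Let $M_\ell:=K_\ell^{-1}$, so that $\|M_{\ell+1}-M_\ell\|_{\rm op}\le\Lambda^3/L$. Let $R_\ell:=\widehat K_\ell M_\ell$, $R_0:=R_1$ and $\tilde w_\ell:=w_\ell-R_\ell u_\ell$. The input $p$ cancels from the recursion for $\tilde w$:
\[
D\tilde w_\ell=c_\ell u_{\ell-1}+R_\ell\xi_\ell-L(R_\ell-R_{\ell-1})u_{\ell-1}.
\]
Hence $|D\tilde w_\ell|\le C(|u_{\ell-1}|+|\tilde w_{\ell-1}|)$, and Gr\"onwall's inequality gives $|\tilde w_\ell|\le C(\cS|u|)_\ell$. Therefore
\begin{equation}\label{eq:xi}
p_\ell=M_\ell Du_\ell+M_\ell\xi_\ell,\qquad|\xi_\ell|\le C\bigl(|u_{\ell-1}|+(\cS|u|)_\ell\bigr).
\end{equation}
By Lemma~\ref{lem:volterra}, $\|\xi\|_\omega\le C\vartheta\|u\|_\omega$, with $C$ independent of $\lambda$.

\textbf{Step 2: Proof of (ii).}
Since $M_\ell\succeq0$, we have $2u_\ell^\top M_\ell(u_\ell-u_{\ell-1})\ge u_\ell^\top M_\ell u_\ell-u_{\ell-1}^\top M_\ell u_{\ell-1}$. Summation by parts gives
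\[
\av{\omega\,u^\top MDu}\ge\frac{\omega_L}{2\Lambda}|u_L|^2+\frac12\sum_{\ell<L}u_\ell^\top(\omega_\ell M_\ell-\omega_{\ell+1}M_{\ell+1})u_\ell .
\]
As $1-\vartheta^2\ge\lambda\vartheta/L$,
\[
\omega_\ell M_\ell-\omega_{\ell+1}M_{\ell+1}=\omega_\ell\bigl[(1-\vartheta^2)M_\ell+\vartheta^2(M_\ell-M_{\ell+1})\bigr]\succeq\frac{\omega_\ell\vartheta}L\Bigl(\frac\lambda\Lambda-\Lambda^3\Bigr)I .
\]
Apply $1\ge\lambda\vartheta/L$ to half of the boundary term, and use $|\av{\omega\,u^\top M\xi}|\le C\vartheta\|u\|_\omega^2$. For some $C_1=C_1(\Lambda)\ge1$ we obtain
\[
\av{\omega\,p^\top u}\ge\frac{\omega_L}{4\Lambda}|u_L|^2+\vartheta\Bigl(\frac\lambda{4\Lambda}-C_1\Bigr)\|u\|_\omega^2 .
\]
Choose $\lambda=8\Lambda C_1$. Since $\lambda\vartheta=\lambda L/(\lambda+L)\ge\frac12$, claim (ii) holds with $c_0=e^{-2\lambda}/(16\Lambda)$.

\textbf{Step 3: Proof of (iii).}
By~\eqref{eq:xi} and summation by parts,
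\[
\av p=M_Lu_L+\sum_{\ell<L}(M_\ell-M_{\ell+1})u_\ell+\av{M\xi}.
\]
The right side has norm at most $C(|u_L|+\av{|u|})$.
\end{proof}

\subsection{The limiting cascade}

In the rest of this appendix Assumption~\ref{a:init} holds, and constants may depend on the data, $\phi$ and $\varepsilon$. Both activations satisfy $|\phi(x)|\le|x|$ and $|\phi'|\le2$. Moreover $\phi'$ is Lipschitz on each open half-line, and it is not almost everywhere equal to a polynomial.

We define $\R^N$-valued variables that describe one coordinate of an infinitely wide network at initialization. Let $Q_0:=(x_i^\top x_j)_{ij}$ and $\sh^{(0)}\sim\cN(0,Q_0)$. Given $Q_{\ell-1}$ with constant diagonal $q_{\ell-1}$, put $\varsigma_\ell^2:=2q_{\ell-1}+\varepsilon$. Draw $\sg^{(\ell)}\sim\cN(0,2Q_{\ell-1}/\varsigma_\ell^2)$ independently of all earlier variables, and set
\[
\sh^{(\ell)}:=\sh^{(\ell-1)}+\tfrac1L\phi(\sg^{(\ell)}),\qquad Q_\ell:=\E\,\sh^{(\ell)}\sh^{(\ell)\top}.
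\]
By induction, the law of $(\sh_i^{(\ell)},\sg_i^{(\ell)})$ does not depend on $i$, so $Q_\ell$ again has constant diagonal. Dropping the layer index on $\sg$, let
\begin{align*}
\sv_i&:=\varsigma_\ell^{-1}\bigl(\phi'(\sg_i)\sh_i^{(\ell)}-\E[\phi'(\sg_i)\sh_i^{(\ell)}]-\sg_i\,\E[\sg_i\phi'(\sg_i)\sh_i^{(\ell)}]\bigr),\\
\hat\sv_i&:=\varsigma_\ell^{-1}\bigl(\phi'(\sg_i)-\E[\phi'(\sg_i)]-\sg_i\,\E[\sg_i\phi'(\sg_i)]\bigr).
\end{align*}
With $\odot$ the entrywise product, let $\cT$ be the cascade with coefficients
\begin{equation}\label{eq:coef}
\begin{gathered}
K_\ell:=Q_{\ell-1}\odot\E[\sv\sv^\top],\qquad\widehat K_\ell:=Q_{\ell-1}\odot\E[\hat\sv\sv^\top],\\
a_\ell:=\frac{\varsigma_\ell\,\E[\sv_i\sg_i]}{q_{\ell-1}},\qquad b_\ell:=\E\phi(\sg_i),\qquad c_\ell:=\frac{\varsigma_\ell\,\E[\hat\sv_i\sg_i]}{q_{\ell-1}}.
\end{gathered}
\end{equation}

\begin{lemma}[Regularity of the limit]\label{lem:regular}
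We have $Q_\ell\succeq Q_0$ and $1\le q_\ell\le4$. The cascade~\eqref{eq:coef} is $\Lambda$-regular for some $\Lambda$ independent of $L$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Bounds.}
The variable $\sh^{(0)}$ is centered and independent of $\sh^{(\ell)}-\sh^{(0)}$, so $Q_\ell\succeq Q_0$. Each $\sg_i$ has variance at most $1$. By Minkowski's inequality, $q_\ell\le4$ and every moment of $\sh_i^{(\ell)}$ is bounded. So all coefficients in~\eqref{eq:coef} are bounded. Also $Q_\ell$, $\E\sh^{(\ell)}$ and $1/\varsigma_\ell$ change by at most $C/L$ from one layer to the next. Put $\gamma:=1-\max_{i\ne j}|x_i^\top x_j|>0$. Every $2\times2$ principal block of $Q_\ell$ is at least $\gamma I$.

\textbf{Step 2: Variation in depth.}
For $i\ne j$, the covariance of $(\sg_i,\sg_j)$ lies in the compact convex set $\{\Sigma:\frac{2\gamma}{8+\varepsilon}I\preceq\Sigma\preceq2I\}$. For a polynomially bounded Borel function $f$, differentiating the Gaussian density shows that $\E f(\sg_i,\sg_j)$ is Lipschitz in the covariance on this set. Substitute $\sh^{(\ell)}=\sh^{(\ell-1)}+\phi(\sg)/L$ in~\eqref{eq:coef} and use independence. Each entry of $K_\ell$ and $\widehat K_\ell$ becomes a fixed polynomial in $1/L$, $1/\varsigma_\ell$, $\E\sh^{(\ell-1)}$, $Q_{\ell-1}$ and finitely many such expectations. It therefore changes by at most $C/L$ per layer.

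\textbf{Step 3: Positivity.}
Write $\sg=\kappa\mathsf x$, where $\kappa^2\in[\frac2{2+\varepsilon},1]$ and $\mathsf x\sim\cN(0,R)$ with $R=Q_{\ell-1}/q_{\ell-1}$. For $i\ne j$ we have $|R_{ij}|\le1-\gamma/4$. By Gershgorin's theorem there is $n_0=n_0(\gamma,N)$ such that $R^{\odot n}\succeq\frac12I$ for all $n\ge n_0$. Let $\alpha_n(\kappa)$ be the normalized Hermite coefficients of $\phi'(\kappa\,\cdot)$. Then
\[
\Theta:=\E[\phi'(\sg)\phi'(\sg)^\top]=\sum_{n\ge0}\alpha_n(\kappa)^2R^{\odot n}\succeq\frac12\sum_{n\ge n_0}\alpha_n(\kappa)^2\,I .
\]
The last sum is the squared Gaussian $L^2$ distance from $\phi'(\kappa\,\cdot)$ to the polynomials of degree below $n_0$. It is positive and continuous in $\kappa$, so $\Theta\succeq cI$ by compactness.

Finally, $\sv_i$ equals $\varsigma_\ell^{-1}\phi'(\sg_i)\sh_i^{(0)}$ plus a function of $\sg^{(1)},\dots,\sg^{(\ell)}$. The cross terms have mean zero, so $\E[\sv\sv^\top]\succeq\varsigma_\ell^{-2}Q_0\odot\Theta$. By the Schur product theorem,
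\[
K_\ell\succeq\varsigma_\ell^{-2}\,Q_{\ell-1}\odot Q_0\odot\Theta\succeq c\,\varsigma_\ell^{-2}q_{\ell-1}I\succeq\frac{c}{8+\varepsilon}I.\qedhere
\]
\end{proof}

\subsection{The network at initialization}

For a random scalar or vector, write $X=\cO(\alpha)$ if $(\E\|X\|^p)^{1/p}\le C_p\alpha$ for every $p\ge1$, where $C_p$ depends only on $p$, the data, $\phi$ and $\varepsilon$. Such bounds multiply by H\"older's inequality, and they can be summed or averaged by Minkowski's inequality. A sum of $d$ independent centered $\cO(1)$ scalars is $\cO(\sqrt d)$. Assume $d\ge\max\{2,T^2\}$ and put
\[
\iota:=(T^2/d)^{1/12},\qquad\text{so that}\qquad T/\sqrt d\le\iota\le1 .
\]
Let $\cF_\ell$ be the $\sigma$-field generated by $U,W_0^{(1)},\dots,W_0^{(\ell)}$.

The Jacobian of $\LN$ is the symmetric matrix
\[
J(s)=\varsigma(s)^{-1}\bigl(\Pi-\LN(s)\LN(s)^\top/d\bigr),\qquad\|J(s)\|_{\rm op}\le\varepsilon^{-1/2}.
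\]
Thus $\LN$ and $F$ are $C$-Lipschitz. Also $\varsigma$ is $d^{-1/2}$-Lipschitz and $\|F(s)\|\le\|\LN(s)\|\le\sqrt d$. Define $B(s,f):=J(s)\bigl(\phi'(\LN(s))\odot f\bigr)$. Then $\|B(s,f)\|\le C\|f\|$ and
\begin{equation}\label{eq:ftc}
f^\top\bigl(F(s+\zeta)-F(s)\bigr)=\int_0^1B(s+\alpha\zeta,f)^\top\zeta\,d\alpha .
\end{equation}
For ReLU, this uses the fact that $\max\{\psi,0\}$ has derivative $1_{\{\psi>0\}}\psi'$ almost everywhere when $\psi$ is $C^1$.

For a fixed layer $\ell$, abbreviate
\begin{equation}\label{eq:abbr}
h_i:=h^{(\ell-1)}_{i,0},\quad h_i':=h^{(\ell)}_{i,0},\quad s_i:=W_0^{(\ell)}h_i,\quad v_i:=B(s_i,h_i'),\quad\hat v_i:=B(s_i,\one).
\end{equation}
All five vectors are $\cO(\sqrt d)$.

\begin{lemma}[Initialization estimates]\label{lem:init}
For every layer $\ell$ and all samples $i,j$:
\begin{enumerate}[label=(\roman*)]
\item $z_{0,0}=\cO(1)$ and $Dz_{0,\ell}=\cO(1)$.
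\item If $R=\cO(T)$ is a random radius, then
\[
\sup_{\|s-s_i\|\le R,\ \|f-h_i'\|\le R}\bigl(\|B(s,f)-v_i\|+\|B(s,\one)-\hat v_i\|\bigr)=\cO(\iota\sqrt d).
\]
\item Up to errors $\cO(\iota)$,
\[
\frac{h_i^\top h_j}d=[Q_{\ell-1}]_{ij},\quad\frac{v_i^\top v_j}d=\E\sv_i\sv_j,\quad\frac{\hat v_i^\top v_j}d=\E\hat\sv_i\sv_j,\quad\frac{v_i^\top s_i}d=q_{\ell-1}a_\ell,\quad\frac{\hat v_i^\top s_i}d=q_{\ell-1}c_\ell .
\]
\item If $\Delta=\cO(T)$ is an $\cF_{\ell-1}$-measurable vector, then $(F(s_i)-b_\ell\one)^\top\Delta=\cO(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Coupling with independent coordinates.}
Fix two distinct samples. Let $H_\ell\in\R^{d\times2}$ hold their initial activations at layer $\ell$, and in this step let $Q_\ell$ denote the corresponding $2\times2$ block. Write $|H|:=(H^\top H)^{1/2}$, and choose measurably a polar decomposition $H_{\ell-1}=O_\ell|H_{\ell-1}|$ with $O_\ell^\top O_\ell=I_2$. Then $\Xi_\ell:=\sqrt{d/2}\,W_0^{(\ell)}O_\ell$ is a standard Gaussian $d\times2$ matrix, $\cF_\ell$-measurable and independent of $\cF_{\ell-1}$. Set
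\[
\bar G_\ell:=\varsigma_\ell^{-1}\Xi_\ell(2Q_{\ell-1})^{1/2},\qquad\bar H_0:=H_0,\qquad\bar H_\ell:=\bar H_{\ell-1}+\tfrac1L\phi(\bar G_\ell).
\]
The rows of these matrices are independent copies of the process $(\sg^{(\ell)},\sh^{(\ell)})_\ell$, restricted to the two samples.

We use two matrix inequalities. The first is the Araki--Yamagami inequality~\cite{ay}, $\||H|-|\bar H|\|_F\le\sqrt2\|H-\bar H\|_F$, valid for any two matrices of the same shape. The second is $\|X^{1/2}-Y^{1/2}\|_F\le\|X-Y\|_F/\sqrt{\lambda_{\min}(Y)}$ for $X\succeq0$ and $Y\succ0$. To prove it, put $E=X^{1/2}-Y^{1/2}$ and take the inner product of $X^{1/2}E+EY^{1/2}=X-Y$ with $E$.

Since $\|\bar H_{\ell-1}^\top\bar H_{\ell-1}-dQ_{\ell-1}\|_F=\cO(\sqrt d)$ and $Q_{\ell-1}\succeq\gamma I$, these inequalities give
\begin{align*}
\|W_0^{(\ell)}H_{\ell-1}-\varsigma_\ell\bar G_\ell\|_F
&=\sqrt{2/d}\,\bigl\|\Xi_\ell\bigl(|H_{\ell-1}|-(dQ_{\ell-1})^{1/2}\bigr)\bigr\|_F\\
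&\le\frac{2\|\Xi_\ell\|_F}{\sqrt d}\,\|H_{\ell-1}-\bar H_{\ell-1}\|_F+\cO(1).
\end{align*}
The two factors in the last product are independent, and the first is $\cO(1)$.

A column $\bar g$ of $\bar G_\ell$ has independent $\cN(0,2q_{\ell-1}/\varsigma_\ell^2)$ entries. Hence $\Pi\bar g-\bar g=\cO(1)$ and $\varsigma(\varsigma_\ell\bar g)=\varsigma_\ell+\cO(d^{-1/2})$, which give $\LN(\varsigma_\ell\bar g)-\bar g=\cO(1)$. As $\LN$ and $\phi$ are Lipschitz, $n_\ell:=(\E\|H_\ell-\bar H_\ell\|_F^p)^{1/p}$ satisfies $n_\ell\le(1+C_p/L)n_{\ell-1}+C_p/L$. By Gr\"onwall's inequality, $n_\ell$ is bounded. Writing $\bar h_i,\bar h_i',\bar g_i$ for the columns of $\bar H_{\ell-1},\bar H_\ell,\bar G_\ell$, we conclude that
\begin{equation}\label{eq:couple}
h_i-\bar h_i,\quad h_i'-\bar h_i',\quad s_i-\varsigma_\ell\bar g_i,\quad\LN(s_i)-\bar g_i,\quad\sqrt d\,(\varsigma(s_i)-\varsigma_\ell)\quad\text{are all }\cO(1).
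\end{equation}
Each estimate below involves at most two samples, and we use the coupling of a pair that contains them.

\textbf{Step 2: Proof of (i) and (iv).}
We have $G(h_i^{(0)})=\sqrt d/2+\cO(1)$. By~\eqref{eq:couple},
\[
L\bigl(G(h_i')-G(h_i)\bigr)=\frac{F(s_i)^\top(h_i+h_i')}{2\sqrt d}=\frac{\sqrt d}2\,\E\bigl[\phi(\sg_i)(\sh_i^{(\ell-1)}+\sh_i^{(\ell)})\bigr]+\cO(1).
\]
The leading terms do not depend on $i$, so the thresholds cancel them. This proves (i).

In (iv), replacing $F(s_i)$ by $\phi(\bar g_i)$ costs $\cO(T)$. The vector $\phi(\bar g_i)-b_\ell\one$ is independent of $\Delta$ and has independent, centered, uniformly sub-Gaussian entries. Its inner product with $\Delta$ is therefore $\cO(T)$.

\textbf{Step 3: Proof of (ii) and (iii).}
All bounds in this step hold for the supremum over the pairs $(s,f)$ in (ii). By~\eqref{eq:couple} and the Lipschitz bounds, $\LN(s)-\bar g_i=\cO(T)$ and $\varsigma(s)-\varsigma_\ell=\cO(T/\sqrt d)$. Hence $\|J(s)-\bar J\|_{\rm op}=\cO(T/\sqrt d)$, where $\bar J:=\varsigma_\ell^{-1}(\Pi-\bar g_i\bar g_i^\top/d)$.

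For $0<\kappa\le1$ and real $x,x'$,
\[
|\phi'(x')-\phi'(x)|^4\le C\bigl(1_{\{|x|\le\kappa\}}+|x'-x|^2/\kappa^2\bigr).
\]
Indeed, if $|x|>\kappa>|x'-x|$ then both points lie in one open half-line, and otherwise boundedness of $\phi'$ suffices. Take $\kappa=\iota^4$, so that $\kappa d\ge1$ and $T^2/\kappa^2=\kappa d$. The number of entries of $\bar g_i$ in $[-\kappa,\kappa]$ is binomial with mean at most $C\kappa d$, so it is $\cO(\kappa d)$. Thus $\|\phi'(\LN(s))-\phi'(\bar g_i)\|_4=\cO(\iota d^{1/4})$. Since $\|\bar h_i'\|_4=\cO(d^{1/4})$ and $f-\bar h_i'=\cO(T)$,
\[
B(s,f)=\bar J\bigl(\phi'(\bar g_i)\odot\bar h_i'\bigr)+\cO(\iota\sqrt d).
\]
Multiplication by $\bar J$ involves two empirical averages over the coordinates. Replacing them by their means changes the vector by $\cO(1)$, and yields a vector $\bar v_i$ whose entries are the independent copies of $\sv_i$. So $B(s,f)=\bar v_i+\cO(\iota\sqrt d)$, and in particular $v_i=\bar v_i+\cO(\iota\sqrt d)$. The same argument applies to $B(s,\one)$ and $\hat\sv_i$. This proves (ii). Together with~\eqref{eq:couple}, it also shows that each inner product in (iii) is within $\cO(\iota)$ of an average of $d$ independent $\cO(1)$ variables with the stated mean.
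\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:local} (Exact Multi-layer Convergence)}\label{app:local}

\begin{proof}
Let $e_{k,\ell}\ge0$ be the gap of layer $\ell$ at step $k$, and let $g_{k,\ell}:=\|\nabla_{W^{(\ell)}}\cL_k^{(\ell)}\|_F$. Then $V_k=\av{e_k}$ and $g_{k,\ell}^2\ge2\mu e_{k,\ell}$. The one-step inequalities below are for $k+1<T$.

\textbf{Step 1: Drift.}
Let $\Delta_\ell:=\max_i\|h^{(\ell)}_{i,k+1}-h^{(\ell)}_{i,k}\|$. Assumption~\ref{a:reg} gives $\Delta_\ell\le(1+\rho/L)\Delta_{\ell-1}+C_W\eta g_{k,\ell}/L$, and $\Delta_0=0$. Hence, as in~\cite{wlc},
\begin{equation}\label{eq:drift}
\Delta_{\ell-1}\le C_We^\rho\eta\,(\cS g_k)_\ell .
\end{equation}

\textbf{Step 2: Part (a).}
With the input held fixed, the weight update lowers the loss by at least $\eta g_{k,\ell}^2/2$. Changing the input then moves the loss and its infimum by at most $G_{\max}\Delta_{\ell-1}$ each. With $\alpha:=2G_{\max}C_We^\rho$,
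\begin{equation}\label{eq:onestep}
0\le e_{k+1,\ell}\le e_{k,\ell}-\frac\eta2g_{k,\ell}^2+\alpha\eta(\cS g_k)_\ell\le e^{-\eta\mu}e_{k,\ell}+\alpha\eta(\cS g_k)_\ell .
\end{equation}
Put $\kappa_\ell:=\exp(-2^{1-\ell}\eta\mu)$. We show by induction on $\ell$ that $e_{k,\ell}$ and $g_{k,\ell}^2$ are $O(\kappa_\ell^k)$, with constants independent of $k$ and $T$. For $\ell=1$ we have $(\cS g_k)_1=0$, and both bounds follow from~\eqref{eq:onestep}. For $\ell\ge2$, the induction hypothesis gives $(\cS g_k)_\ell=O(\kappa_{\ell-1}^{k/2})=O(\kappa_\ell^k)$. Since $e^{-\eta\mu}<\kappa_\ell$, iterating~\eqref{eq:onestep} gives $e_{k,\ell}=O(\kappa_\ell^k)$. The first two inequalities in~\eqref{eq:onestep} then give $g_{k,\ell}^2=O(\kappa_\ell^k)$. Averaging over $\ell$ proves (a).

\textbf{Step 3: The cost of drift under Assumption~\ref{a:mixed}.}
Fix $\ell$ and drop it from the loss. Let $W=W_{k+1}^{(\ell)}$, and let $\bh,\bh'$ be the inputs at steps $k$ and $k+1$. Run the gradient flow of $\cL(\cdot;\bh')$ from $W$. While its gap $e$ is positive, the PL inequality gives
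\[
-\frac d{dt}\sqrt{2e/\mu}=\frac{\|\nabla\cL\|_F^2}{\sqrt{2\mu e}}\ge\|\nabla\cL\|_F .
\]
So the flow has length at most $\sqrt{2e_{k+1,\ell}/\mu}\le g_{k+1,\ell}/\mu$. It stays in the ball of Assumption~\ref{a:mixed} and converges to a critical point $W^*$, which is a minimizer by the PL inequality. Since $\cL^*(\bh)\le\cL(W^*;\bh)$,
\begin{align*}
e_{k+1,\ell}-\bigl[\cL(W;\bh)-\cL^*(\bh)\bigr]
&\le\bigl[\cL(W;\bh')-\cL(W^*;\bh')\bigr]-\bigl[\cL(W;\bh)-\cL(W^*;\bh)\bigr]\\
&\le\chi\Delta_{\ell-1}\|W-W^*\|_F\le\chi\Delta_{\ell-1}\,g_{k+1,\ell}/\mu .
\end{align*}
Smoothness gives $g_{k+1,\ell}\le2g_{k,\ell}+\chi\Delta_{\ell-1}$, and~\eqref{eq:drift} gives $\chi\Delta_{\ell-1}\le\frac A5\eta\mu(\cS g_k)_\ell$. Using $\eta\mu\le1$, we obtain
\[
e_{k+1,\ell}\le e_{k,\ell}-\frac\eta2\Bigl[g_{k,\ell}^2-\frac{4A}5g_{k,\ell}(\cS g_k)_\ell-\frac{2A^2}{25}(\cS g_k)_\ell^2\Bigr].
\]

\textbf{Step 4: Part (b).}
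Take any $\lambda\ge A$ and put $E_k:=\av{\omega e_k}$. By Lemma~\ref{lem:volterra}, the Cauchy--Schwarz inequality and the PL inequality,
\[
E_{k+1}\le E_k-\frac\eta2\Bigl(1-\frac A\lambda\Bigr)\|g_k\|_\omega^2\le\Bigl(1-\eta\mu\Bigl(1-\frac A\lambda\Bigr)\Bigr)E_k .
\]
Hence $V_k\le e^{2\lambda}(1-\eta\mu(1-A/\lambda))^kV_0$. The choices $\lambda=2A$ and $\lambda=A+\sqrt{A\eta\mu k/2}$ give the two bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce} (Wide FFA Is a Regular Cascade)}\label{app:reduce}

\begin{proof}
Let $\cT$ be the cascade~\eqref{eq:coef}, which is regular by Lemma~\ref{lem:regular}. Part (a) follows from Lemma~\ref{lem:init}(i) with $T=1$. In part (b) we may assume $d\ge T^2$, since otherwise the claim is empty. Fix $k<T$ and put $P_\ell:=-\tau\sum_{m<k}r_{m,\ell}$. By the chain rule and $\eta=\tau L/d$,
\begin{equation}\label{eq:weights}
W_k^{(\ell)}-W_0^{(\ell)}=-\frac\tau{d^{3/2}}\sum_{m<k}\sum_{j=1}^N[r_{m,\ell}]_j\,B\bigl(W_m^{(\ell)}h_{j,m}^{(\ell-1)},h_{j,m}^{(\ell)}\bigr)\,h_{j,m}^{(\ell-1)\top}.
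\end{equation}

\textbf{Step 1: The activations move by $\cO(T)$.}
Let $Y:=1+\max_i\|h_i^{(0)}\|/\sqrt d=\cO(1)$. Since $\|F\|\le\sqrt d$, every activation at every step has norm at most $Y\sqrt d$. By~\eqref{eq:weights} and $\|r_{m,\ell}\|_1\le2$, we have $\|W_k^{(\ell)}-W_0^{(\ell)}\|_{\rm op}\le CTY^2/\sqrt d$.

Fix a sample $i$ and use the abbreviations~\eqref{eq:abbr}. The displacement $\Delta_\ell:=h_{i,k}^{(\ell)}-h_{i,0}^{(\ell)}$ satisfies $\Delta_0=0$ and
\begin{equation}\label{eq:disp}
D\Delta_\ell=F(s_i+\zeta_\ell)-F(s_i),\qquad
\zeta_\ell:=W_0^{(\ell)}\Delta_{\ell-1}+(W_k^{(\ell)}-W_0^{(\ell)})h_{i,k}^{(\ell-1)}.
\end{equation}
The updates are local, so $\Delta_{\ell-1}$ is $\cF_{\ell-1}$-measurable. Conditionally on $\cF_{\ell-1}$, therefore,
\[
W_0^{(\ell)}\Delta_{\ell-1}\sim\cN\bigl(0,\tfrac2d\|\Delta_{\ell-1}\|^2I\bigr).
\]
The second term of $\zeta_\ell$ has norm at most $CTY^3$. So $n_\ell:=(\E\|\Delta_\ell\|^p)^{1/p}$ obeys $n_\ell\le(1+C_p/L)n_{\ell-1}+C_pT/L$. By Gr\"onwall's inequality, for every sample and every step before $T$,
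\begin{equation}\label{eq:apriori}
\zeta_\ell=\cO(T),\qquad\max_\ell\|\Delta_\ell\|\le C\av{\|\zeta\|}=\cO(T).
\end{equation}

\textbf{Step 2: Two statistics of the displacement.}
Define
\[
[u_\ell]_i:=d^{-1/2}h_{i,0}^{(\ell)\top}\Delta_\ell,\qquad[w_\ell]_i:=d^{-1/2}\one^\top\Delta_\ell .
\]
Both are $\cO(T)$. By~\eqref{eq:net} and~\eqref{eq:disp},
\[
\sqrt d\,[Du_\ell]_i=F(s_i)^\top\Delta_{\ell-1}+h_i'^{\top}\bigl(F(s_i+\zeta_\ell)-F(s_i)\bigr).
\]
Apply Lemma~\ref{lem:init}(iv) to the first term, and~\eqref{eq:ftc} with Lemma~\ref{lem:init}(ii) to the second. Treating $Dw_\ell$ in the same way, we get
\begin{equation}\label{eq:uw}
[Du_\ell]_i=b_\ell[w_{\ell-1}]_i+\frac{v_i^\top\zeta_\ell}{\sqrt d}+\cO(T\iota),\qquad
[Dw_\ell]_i=\frac{\hat v_i^\top\zeta_\ell}{\sqrt d}+\cO(T\iota).
\end{equation}

\textbf{Step 3: Closing the recursion.}
Split $\Delta_{\ell-1}=\Delta^\parallel+\Delta^\perp$ into its components along $h_i$ and orthogonal to $h_i$. This splits $\zeta_\ell$ into three terms.

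\emph{Orthogonal component.} Condition on $\cF_{\ell-1}$ and $s_i$. Then $v_i$ is determined, while $W_0^{(\ell)}\Delta^\perp$ still has the law $\cN(0,\frac2d\|\Delta^\perp\|^2I)$. Hence $d^{-1/2}v_i^\top W_0^{(\ell)}\Delta^\perp=\cO(T/\sqrt d)$.

\emph{Parallel component.} The variable $X:=d^{-1/2}v_i^\top W_0^{(\ell)}\Delta^\parallel$ is $\cO(T)$ by the Cauchy--Schwarz inequality, and
\[
\frac{\|h_i\|^2}d\,X=\frac{v_i^\top s_i}d\,[u_{\ell-1}]_i .
\]
By Lemma~\ref{lem:init}(iii) and $q_{\ell-1}\ge1$, it follows that $X=a_\ell[u_{\ell-1}]_i+\cO(T\iota)$.

\emph{Weight change.} By~\eqref{eq:weights},
\[
\frac{v_i^\top(W_k^{(\ell)}-W_0^{(\ell)})h_{i,k}^{(\ell-1)}}{\sqrt d}
=-\tau\sum_{m<k}\sum_j[r_{m,\ell}]_j\,\frac{v_i^\top B(W_m^{(\ell)}h_{j,m}^{(\ell-1)},h_{j,m}^{(\ell)})}d\cdot\frac{h_{j,m}^{(\ell-1)\top}h_{i,k}^{(\ell-1)}}d .
\]
By~\eqref{eq:apriori} and Lemma~\ref{lem:init}(ii)--(iii), the product of the two fractions is $[K_\ell]_{ij}+\cO(\iota)$. So the sum is $[K_\ell P_\ell]_i+\cO(T\iota)$.

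The same three computations with $\hat v_i$ give $c_\ell$ and $\widehat K_\ell$ in place of $a_\ell$ and $K_\ell$. Inserting them in~\eqref{eq:uw} shows that $(u,w)$ satisfies~\eqref{eq:cascade} with input $P$, up to an error $\mathrm{err}_\ell=\cO(T\iota)$ at layer $\ell$.

\textbf{Step 4: Conclusion.}
By Gr\"onwall's inequality,
\[
\max_\ell|u_\ell-(\cT P)_\ell|\le C\av{\|\mathrm{err}\|}=\cO(T\iota).
\]
The maximum over layers is controlled by an average, so no union bound over $\ell$ is needed. Also $[z_{k,\ell}-z_{0,\ell}]_i=[u_\ell]_i+\|\Delta_\ell\|^2/(2\sqrt d)$. With~\eqref{eq:apriori}, this gives $\max_\ell|z_{k,\ell}-z_{0,\ell}-(\cT P)_\ell|=\cO(T\iota)$. By Markov's inequality for the twelfth moment, this maximum exceeds $T^{-2}$ with probability at most $C(T^3\iota)^{12}=CT^{38}/d$. A union bound over $k<T$ proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decay} (Decay in a Regular Cascade)}\label{app:decay}

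\begin{proof}
Take $\lambda$ and $c_0$ from Lemma~\ref{lem:cascade}, and set $\tau_0:=\min\{1,4c_0\}$. Constants now depend only on $\Lambda$, $Z$ and $N$. Define
\[
t_k:=\tau k,\quad f_{k,\ell}:=\Psi(z_{k,\ell}),\quad E_k:=\av{\omega f_k},\quad\bar r_k:=\av{\|r_k\|_1},\quad S_k:=\tau\sum_{j<k}\bar r_j .
\]
Then $E_k\le\av{f_k}\le e^{2\lambda}E_k$. Since $|z_{0,\ell}|\le|z_{0,0}|+\av{|Dz_0|}\le2\sqrt Z$, we have $c\le f_{0,\ell}\le C$ for $0\le\ell\le L$. Also $f_{k,0}=f_{0,0}$, and $\sum_k\tau(1+t_k)^{-2}\le2$.

\textbf{Step 1: The first energy.}
Let $u=\cT r_k$. By Lemma~\ref{lem:psi} and Lemma~\ref{lem:cascade}(i),
\[
f_{k+1,\ell}\le f_{k,\ell}-\tau r_{k,\ell}^\top u_\ell+\frac{\tau^2}8|u_\ell|^2+C\tau(1+t_k)^{-2}.
\]
Average with the weights $\omega$. By Lemma~\ref{lem:cascade}(ii) and $\tau\le4c_0$, the two middle terms contribute at most $-\frac12c_0\tau(|u_L|^2+\av{|u|^2})$. By Lemma~\ref{lem:cascade}(iii), this is at most $-c\tau|\av{r_k}|^2$. The residuals have the same signs in every layer, so $\bar r_k=-y^\top\av{r_k}\le\sqrt N\,|\av{r_k}|$. Therefore
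\begin{equation}\label{eq:energy1}
E_{k+1}\le E_k-c\tau\bar r_k^2+C\tau(1+t_k)^{-2}.
\end{equation}
Summing gives $\tau\sum_{j<k}\bar r_j^2\le C$. By the Cauchy--Schwarz inequality, $S_k^2\le Ct_k$.

\textbf{Step 2: The second energy.}
Put $P_k:=-\tau\sum_{j<k}r_j$ and $P_k':=-\tau\sum_{j<k}\nu_j$. Then $z_k=z_0+\cT(P_k+P_k')$, with $\av{|P_k|}\le S_k$ and $|P'_{k,\ell}|\le2$. Lemma~\ref{lem:cascade}(i) gives
\begin{equation}\label{eq:PDz}
|K_\ell P_{k,\ell}-Dz_{k,\ell}+Dz_{0,\ell}|\le C(1+S_k).
\end{equation}
Convexity of $\Psi$ gives $r_{j,\ell}^\top Dz_{j,\ell}\ge Df_{j,\ell}$. Using also $\tau|r_{j,\ell}|\le2$, we get
\begin{align*}
\tfrac12P_{j+1,\ell}^\top K_\ell P_{j+1,\ell}-\tfrac12P_{j,\ell}^\top K_\ell P_{j,\ell}
&=-\tau r_{j,\ell}^\top K_\ell P_{j,\ell}+\tfrac{\tau^2}2r_{j,\ell}^\top K_\ell r_{j,\ell}\\
&\le-\tau Df_{j,\ell}+\tau r_{j,\ell}^\top Dz_{0,\ell}+C\tau(1+S_j)|r_{j,\ell}|.
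\end{align*}
Sum over $j<k$. The middle terms add up to $-P_{k,\ell}^\top Dz_{0,\ell}\le\frac1{4\Lambda}|P_{k,\ell}|^2+\Lambda|Dz_{0,\ell}|^2$. Hence
\begin{equation}\label{eq:energy2}
\frac{|P_{k,\ell}|^2}{4\Lambda}\le-\tau\sum_{j<k}Df_{j,\ell}+\Lambda|Dz_{0,\ell}|^2+C(1+S_k)\,\tau\sum_{j<k}|r_{j,\ell}| .
\end{equation}
We average~\eqref{eq:energy2} over $\ell$ twice, with the weights $1$ and $(\ell-1)/L$. The first term on the right telescopes:
\[
-\av{Df_j}=f_{j,0}-f_{j,L}\le C,\qquad
-\av{\tfrac{\ell-1}LDf_j}=\frac1L\sum_{\ell=1}^{L-1}f_{j,\ell}-\frac{L-1}Lf_{j,L}\le\av{f_j}.
\]
Returning from $P_k$ to $Dz_k$ by~\eqref{eq:PDz}, we obtain
\begin{align}
\av{|Dz_k|^2}&\le C(1+t_k+S_k^2)\le C(1+t_k),\label{eq:H1}\\
\sum_{\ell=1}^L(\ell-1)|z_{k,\ell}-z_{k,\ell-1}|^2&\le C\Bigl(1+S_k^2+\tau\sum_{j<k}\av{f_j}\Bigr).\label{eq:H1w}
\end{align}

\textbf{Step 3: The upper bound in (a).}
Put $X_k:=(1+t_k)E_k$. The function $x^{3/2}$ is convex and $\Psi$ is $2$-Lipschitz, so $f_{k,\ell}^{3/2}-f_{k,\ell-1}^{3/2}\le\frac3Lf_{k,\ell}^{1/2}|Dz_{k,\ell}|$. Summing in depth and using~\eqref{eq:H1},
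\[
\max_\ell f_{k,\ell}^{3/2}\le C+3\av{f_k}^{1/2}\av{|Dz_k|^2}^{1/2}\le C(1+X_k)^{1/2}.
\]
By Lemma~\ref{lem:psi},
\[
\bar r_k\ge\frac{\av{f_k}}{1+N\max_\ell f_{k,\ell}}\ge\frac{cE_k}{(1+X_k)^{1/3}}.
\]
Insert this in~\eqref{eq:energy1} and multiply by $1+t_{k+1}=1+t_k+\tau$:
\[
X_{k+1}\le X_k+\frac\tau{1+t_k}\Bigl[X_k+C-\frac{cX_k^2}{(1+X_k)^{2/3}}\Bigr].
\]
The subtracted term grows like $X_k^{4/3}$. So there is a constant $X_*$ such that the bracket is negative when $X_k\ge X_*$. Otherwise the bracket is at most $X_*+C$. By induction $X_k\le\max\{X_0,2X_*+C\}$, that is, $\av{f_k}\le C/(1+t_k)$.

\textbf{Step 4: The bound in (b).}
Put $\Gamma:=\log^2(3+t_k)\ge1$. By Lemma~\ref{lem:psi} and Step 3, $S_k\le\tau\sum_{j<k}\av{f_j}\le C\log(3+t_k)$. So the right side of~\eqref{eq:H1w} is at most $C\Gamma$. Fix $\ell\in[L]$ and let $m:=\lfloor\ell/(2\Gamma)\rfloor\le\ell/2$. For $\ell-m\le n\le\ell$, the Cauchy--Schwarz inequality gives
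\[
|z_{k,\ell}-z_{k,n}|^2\le C\Gamma\sum_{j=n+1}^\ell\frac1{j-1}\le C\Gamma\,\frac{2m}\ell\le C .
\]
Since $\log\Psi$ is $1$-Lipschitz, $f_{k,n}\ge cf_{k,\ell}$ for these $m+1\ge\ell/(2\Gamma)$ layers. Hence $L\av{f_k}\ge c\,\ell f_{k,\ell}/\Gamma$, and Step 3 gives (b).

\textbf{Step 5: The lower bound in (a).}
Suppose first that $1+t_k\le L$. By Lemma~\ref{lem:cascade}(i), $|z_{k,\ell}-z_{0,\ell}|\le Ct_k\ell/L$. So $f_{k,\ell}\ge c$ for all $1\le\ell\le L/(1+t_k)$. There are at least $L/(2(1+t_k))$ such layers, which gives $\av{f_k}\ge c/(1+t_k)$.

Suppose now that $1+t_k>L$. The first layer satisfies $|z_{j+1,1}-z_{j,1}|\le\frac{\Lambda\tau}L\bigl(\|r_{j,1}\|_1+(1+t_j)^{-2}\bigr)$. Since $\log\Psi$ is $1$-Lipschitz and $\|r_{j,1}\|_1\le\min\{2,f_{j,1}\}$,
\[
\frac1{f_{j+1,1}}\le\frac{1+C\tau\|r_{j,1}\|_1/L}{f_{j,1}}\,e^{\Lambda\tau(1+t_j)^{-2}}\le\Bigl(\frac1{f_{j,1}}+\frac{C\tau}L\Bigr)e^{\Lambda\tau(1+t_j)^{-2}}.
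\]
The exponential factors have product at most $e^{2\Lambda}$, so $1/f_{k,1}\le C(1+t_k/L)$. Therefore
\[
\av{f_k}\ge\frac{f_{k,1}}L\ge\frac c{L+t_k}\ge\frac c{2(1+t_k)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Depth-Independent Convergence of FFA)}\label{app:main}

\begin{proof}
Take $\Lambda$, $\cT$ and the constant $C_0$ from Proposition~\ref{prop:reduce}, and $\tau_0=\tau_0(\Lambda)$ from Proposition~\ref{prop:decay}. We may assume $C_0\ge1$. Put $Z:=2C_0/\delta$ and let $d\ge ZT^{39}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have both $|z_{0,0}|^2+\av{|Dz_0|^2}\le Z$ and the estimate in Proposition~\ref{prop:reduce}(b).

On this event, define $\tilde z_k:=z_0-\tau\sum_{m<k}\cT r_m$, where $r_m$ are the residuals of the actual network. Then $|\tilde z_{k,\ell}-z_{k,\ell}|\le T^{-2}$ for all $k<T$ and all $\ell$. By Lemma~\ref{lem:psi}, the difference $\nu_{k,\ell}:=r_{k,\ell}-\nabla\Psi(\tilde z_{k,\ell})$ satisfies $|\nu_{k,\ell}|\le T^{-2}\le(1+\tau k)^{-2}$. Since
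\[
\tilde z_{k+1}=\tilde z_k-\tau\cT\bigl(\nabla\Psi(\tilde z_k)+\nu_k\bigr),
\]
Proposition~\ref{prop:decay} gives (a) and (b) for the losses $\Psi(\tilde z_{k,\ell})$. As $\log\Psi$ is $1$-Lipschitz, each actual loss $\cL_k^{(\ell)}=\Psi(z_{k,\ell})$ is within a factor $e$ of $\Psi(\tilde z_{k,\ell})$. Enlarging $C$ completes the proof.
\end{proof}

\end{document}
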